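# Coupled Representation Learning Without Timescale Separation or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin agents that train a shared matrix by Oja's subspace rule, and are in turn steered by that matrix, form a feedback loop. The existing limit theory for this model freezes the feedback, works on bounded time intervals, and assumes slow plasticity, a spectral gap and a nondegenerate initial overlap. We remove all five restrictions, for $N$ agents on a compact manifold and any bounded plasticity rate $\epsilon$. First, feedback creates its own gap: every local maximizer of the free energy is the unique principal subspace of the covariance it induces. Second, from every full-rank initialization, the stochastic system is close to these maximizers at each sufficiently late time, with failure probability at most $e^{-cN/\epsilon}$. This also holds for walks on random geometric graphs. Third, the long-run mean squared alignment error is almost surely $O(\epsilon/N)$, and this order is exact for generic potentials. A large population can therefore replace timescale separation.

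## 1 Introduction

When the agents that collect data also use the representation being trained, learning changes the distribution it learns from. Li et al. [1] proposed a tractable model of this situation. Agents explore a manifold by Langevin dynamics, and their observations drive Oja's subspace rule [2] for a matrix $W$.

Their analysis has three steps. Graph generators converge to a Langevin generator (their Theorem 1). On bounded time intervals, as the plasticity rate tends to zero, $W$ follows an averaged ODE (Theorem 2). Given a spectral gap and a nondegenerate initial overlap, that ODE finds the principal subspace (Theorem 3).

All three steps take the potential to be independent of $W$. For the feedback potential $-\frac12|Wx|^2$ used in their algorithm, they prove energy decay for a noiseless comparison system, and alignment at equilibrium remains conditional. This leaves a basic question: *does the stochastic system with feedback find and keep a principal subspace of its own data, and which of these hypotheses does it need?*

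We show that it does, and that the only quantity that has to be small is $\eta=\epsilon/N$. One may take a single agent with slow plasticity, many agents with plasticity as fast as their motion, or anything in between.

- **A gap induced by feedback.** Every local maximizer of the free energy is a principal subspace of its own covariance, with a strictly positive gap (Theorem 1).
- **Concentration on an infinite horizon.** From every full-rank start, the system concentrates exponentially on local maximizers. We make no assumption on the saddle points or on the rank of the noise acting on $W$ (Theorem 2).
- **The exact order of the error.** The long-run mean squared alignment error is $O(\epsilon/N)$, with a matching lower bound for generic potentials (Theorem 3).

Without feedback, the results give an all-time version of Theorems 2 and 3 of [1] (Corollary 4). Section 5 compares them with other work.

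## 2 Problem Formulation: From Fixed Potentials to Closed-Loop Dynamics

### 2.1 Geometric Substrate and the Coupled System

Let $\mathcal M\subset\mathbb R^n$ be a compact, connected, smooth submanifold without boundary, of dimension $d\ge1$, with the induced metric. We take $\mathbb R^n$ to be the linear span of $\mathcal M$. This loses nothing, because the restriction of $W$ to the span obeys a closed equation and determines all features $Wx$.

Fix $1\le m<n$, a potential $U\in C^\infty(\mathcal M)$, constants $D,\beta>0$, and a feedback strength $\theta\ge0$. Put $\alpha=\beta\theta/2$. Matrices carry the Frobenius inner product, measures are identified with their densities when these exist, and $\rho(f)=\int f\,d\rho$. For a symmetric $n\times n$ matrix $K$, define
$$U_K(x)=U(x)-\tfrac\theta2x^TKx,\qquad \mathcal L_K=D\Delta-D\beta\nabla U_K\cdot\nabla,\qquad \pi_K\propto e^{-\beta U_K}.$$
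Write $\Sigma(\rho)=\rho(xx^T)$ and $\Sigma_K=\Sigma(\pi_K)$.

Measured on the timescale of plasticity, the coupled system is
$$
\begin{aligned}
dX^i_t&=-\frac{D\beta}{\epsilon}\nabla U_{K_t}(X^i_t)\,dt+\sqrt{2D/\epsilon}\;dB^i_t,\qquad i=1,\dots,N,\\
\dot W_t&=W_t\Sigma(\mu_t)(I-K_t),\qquad K_t=W_t^TW_t,\qquad \mu_t=\frac1N\sum_i\delta_{X^i_t}.
\end{aligned}\tag{1}
$$
Here $W_t\in\mathbb R^{m\times n}$, and the $B^i$ are independent Brownian motions on $\mathcal M$. Theorems 2 and 3 of [1] concern $\theta=0$ and $N=1$. The algorithm of [1] discretizes the case $\theta=1$, $U=0$.

**Standing assumptions.** The plasticity rate satisfies $0<\epsilon\le\bar\epsilon$, where $\bar\epsilon$ is any fixed number. Only when $\theta=0$ do we also assume the gap $\lambda_m(\Sigma_0)>\lambda_{m+1}(\Sigma_0)$. Constants may depend on $\mathcal M,U,D,\beta,\theta,m,\bar\epsilon$, but not on $N$ or $\epsilon$.

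### 2.2 Walks on Geometric Graphs

Take a finite subset of $\mathcal M$ and join distinct points at geodesic distance at most $h$. Assume that no vertex is isolated. In the graph version of (1), each agent jumps from $x$ to a neighbor $y$ at rate $q_{K_t}(x,y)/\epsilon$, where
$$q_K(x,y)=\frac{2D(d+2)}{h^2}\,\frac{e^{-\beta U_K(y)/2}}{\sum_{y'\sim x}e^{-\beta U_K(y')/2}}.$$
Let $q$ denote these rates with $U_K$ replaced by zero. The *defect* of the graph is
$$\kappa=h+\max_{f,x}\Big|\sum_yq(x,y)\big(f(y)-f(x)\big)-D\Delta f(x)\Big|,$$
where $x$ ranges over vertices and $f$ over the monomials of degree one or two on $\mathbb R^n$. By [1, Theorem 1], $\kappa\to0$ in probability for $n_G$ independent uniform vertices if $h\to0$ and $n_Gh^{d+2}/\log n_G\to\infty$.

## 3 Representation Dynamics: Self-Consistent Subspaces and the Induced Gap

Let $\mathrm{Gr}$ be the manifold of orthogonal projections of rank $m$ in $\mathbb R^n$. Then $K\in\mathrm{Gr}$ exactly when $WW^T=I$. Equation (1) gives
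$$\dot K=\Pi_K\Sigma(\mu),\qquad \Pi_KS=(I-K)SK+KS(I-K).$$
For $P\in\mathrm{Gr}$, the map $\Pi_P$ is the orthogonal projection onto the tangent space at $P$. Define the free energy
$$F(P)=\alpha^{-1}\log\pi_0\big(e^{\alpha x^TPx}\big),$$
read as $\langle\Sigma_0,P\rangle$ when $\alpha=0$. Its gradient on $\mathrm{Gr}$ is $G(P)=\Pi_P\Sigma_P$. The critical set $\mathcal C$ therefore consists of the projections $P$ that commute with $\Sigma_P$.

Since $F$ is real analytic, $\mathcal C$ has finitely many connected components, and any two points of a component are joined within it by a Lipschitz arc [3]. In particular, $F$ is constant on each component. Let $\mathcal S$ be the union of the components that consist entirely of local maximizers. It is compact and contains the global maximizers.

Let $\mathrm{Top}(S)$ be the set of maximizers of $\langle S,\cdot\rangle$ on $\mathrm{Gr}$. We call $P$ *self-consistent* if $\mathrm{Top}(\Sigma_P)=\{P\}$. Equivalently, $\lambda_m(\Sigma_P)>\lambda_{m+1}(\Sigma_P)$ and $P$ projects onto the $m$ leading eigenvectors of $\Sigma_P$. When $\theta=0$, the set $\mathcal S$ consists of the principal projection of $\Sigma_0$ alone.

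**Theorem 1 (Feedback Opens a Spectral Gap)** *Let $\theta>0$. Every local maximizer $P$ of $F$ is self-consistent. If $e\in\operatorname{ran}P$ and $e'\in\ker P$ are unit eigenvectors of $\Sigma_P$ with eigenvalues $\lambda$ and $\lambda'$, then*
$$\lambda-\lambda'\ \ge\ \beta\theta\,\pi_P\big((e^Tx)^2(e'^Tx)^2\big).\tag{2}$$

**Proof Outline (Full proof in Appendix B.1).** Rotate $e$ toward $e'$. If $\lambda'\ge\lambda$, the captured variance does not fall, and Jensen's inequality makes $F$ rise strictly.

**Implication.** On the round unit sphere with $U=0$, the covariance $\Sigma_0=I/n$ has no gap at all, yet any $\theta>0$ opens one. There $F$ is constant and (2) is an equality.

## 4 The Coupled Flow and Long-Run Alignment

### 4.1 Concentration on an Infinite Horizon

**Theorem 2 (Concentration from Every Full-Rank Start)** *Fix $a\ge1$ and $r,\delta>0$. There are $c,\eta_0>0$ with the following property. If $\eta=\epsilon/N\le\eta_0$, then for all initial positions, all $W_0$ with singular values in $[1/a,a]$, and all $t\ge e^{\delta/\eta}$,*
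$$\mathbb P\Big(\sup_{t\le s\le t+e^{c/\eta}}\operatorname{dist}(K_s,\mathcal S)>r\Big)\le e^{-c/\eta}.\tag{3}$$
*The same bound holds on every graph with defect $\kappa\le\eta_0$.*

**Proof Outline (Full proof in Appendices A and B).** As $\eta\to0$, the system tracks a deterministic flow with an exponentially small failure probability, and $\mathcal S$ is asymptotically stable for that flow. The main step shows that every state can be brought near $\mathcal S$ by an arbitrarily cheap extra drift on the agents. Entering a neighborhood of $\mathcal S$ is then exponentially faster than leaving it.

**Implication.** The three steps of [1] become one statement about the stochastic system with feedback. No relation among the graph size, $N$ and $\epsilon$ is required. The waiting time allows for starts at saddle points, and it can be taken bounded under the hypotheses of [1].

### 4.2 The Order of the Alignment Error

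We measure the distance from $K$ to the principal subspace of the data it induces:
$$\operatorname{err}(K)=\max\{|K-\hat P|:\hat P\in\mathrm{Top}(\Sigma_K)\}.$$

**Theorem 3 (Sharp Long-Run Error)** *There is $C<\infty$ such that, for all $N\ge1$, all $\epsilon\le\bar\epsilon$, all initial positions and all $W_0$ of rank $m$, the solution of (1) almost surely satisfies*
$$W_tW_t^T\to I,\qquad \limsup_{T\to\infty}\frac1T\int_0^T\operatorname{err}(K_t)^2\,dt\le C\,\frac\epsilon N.$$
*If the Hessian of $F$ is invertible at every point of $\mathcal S$, there is $c>0$ such that, whenever $\epsilon/N$ is small enough, almost surely*
$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{err}(K_t)^2\,dt\ge c\,\frac\epsilon N.$$
*The Hessian condition always holds when $\theta=0$. When $\theta>0$, it holds for the potential $U+x^TSx$ for Lebesgue-almost every symmetric $S$.*

**Proof Outline (Full proof in Appendix C).** By Theorems 1 and 2, it suffices to estimate $\mathbb E|G|^2$ in stationarity. For small $\epsilon$ we use a Poisson corrector. For $\epsilon$ of order one, we measure $\mu-\pi_P$ in a negative Sobolev norm chosen so that the feedback term has a favorable sign.

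### 4.3 The Case Without Feedback

**Corollary 4 (All-Time Alignment for a Fixed Potential)** *Let $\theta=0$, write $\mathcal S=\{P_*\}$, and fix $W_0$ with $\operatorname{rank}(W_0P_*)=m$. For each $r>0$ there are $t_0,c,\epsilon_0>0$ such that (3) holds for all $N\ge1$, $\epsilon\le\epsilon_0$ and $t\ge t_0$.*

The proof is in Appendix B.4.

## 5 Discussion and Limitations

For a fixed covariance, global convergence of Oja's flow is classical [4] and has been extended to nonsymmetric matrices [5]. Kumar and Sarkar [6] prove sharp finite-sample rates for the leading eigenvector from Markovian data. Their chain does not depend on the iterate, and they assume a gap.

On $\mathrm{Gr}$, system (1) is a Riemannian instance of particle gradient descent [7], and our Lyapunov function is the Neal–Hinton free energy [8] used there. The time-uniform particle bounds of [9] and the slow-fast bounds of [10] rest on strong log-concavity. Here the objective typically has saddles, and it may have several local maxima or whole families of critical points.

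The comparison of entrance and exit costs comes from Freidlin and Wentzell [11]. The closest result of this kind is due to Azizian et al. [12], who show that constant-step SGD concentrates exponentially on local minimizers. They assume independent noise with positive definite covariance. In (1), noise reaches $W$ only through the agents and can be degenerate. Degenerate noise can leave stationary mass at a saddle in general [13], and the avoidance theorem of [14], which needs no noise excitation, uses vanishing steps and excludes a null set of starts. Lemmas 5 and 6 below handle every start and every saddle of our system.

The results have limits. The constants are not explicit, and we prove only a subexponential waiting time. The selected subspace maximizes $F$ locally, and we do not claim that it does so globally. We take $U\in C^\infty$, whereas [1] takes $U\in C^3$. Theorem 3 concerns time averages of the diffusion model. Time discretization and gossip between separate copies of $W$ are not treated.

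## A Limit Dynamics at Every Plasticity Rate

We obtain uniform constants by arguing along sequences. Throughout the appendices, consider an arbitrary sequence of systems with
$$\eta\to0,\qquad \epsilon\to\epsilon_*\in[0,\bar\epsilon],\qquad \kappa\to0,$$
where $\kappa=0$ for diffusions. "Eventually" refers to this sequence, and constants may depend on it.

### A.1 Pathwise Control of the Singular Values

Let $\mathcal K_a$ be the compact set of matrices $W^TW$ where $W$ has singular values in $[1/a,a]$. As in [1], we use
$$V(K)=|WW^T-I|^2=|K|^2-2\operatorname{tr}K+m.$$

**Lemma 1 (Invariance and Linear Lift)** *Let $\dot W=W\Sigma(t)(I-W^TW)$, with $\Sigma(t)\succeq0$ bounded and measurable, and put $A=WW^T-I$. Then $\mathcal K_a$ is forward invariant and $\dot V=-4|AW\Sigma^{1/2}|^2$. Moreover, $\operatorname{ran}K_t=\Gamma_t\operatorname{ran}K_0$, where $\dot\Gamma=\Sigma\Gamma$ and $\Gamma_0=I$.*

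**Proof:** Put $\Xi=W\Sigma W^T\succeq0$. Then $\dot A=-\Xi A-A\Xi$, which gives the formula for $\dot V$. Let $\dot R=-\Xi R$ with $R_0=I$. Then $R_t$ is an invertible contraction and $A_t=R_tA_0R_t^T$. Hence the bounds $(a^{-2}-1)I\preceq A\preceq(a^2-1)I$ persist. Finally, $\dot W^T=\Sigma W^T-W^T\Xi$, so $W_t^T=\Gamma_tW_0^TR_t^T$. ■

### A.2 The Controlled Limit and Exponential Tracking

A *control* is a time-dependent vector field $u$ on $\mathcal M$, defined on some $[0,T]$ and smooth on each of finitely many closed subintervals that cover it. Its *cost* is $J(u)=\int_0^T\|u_t\|_\infty^2dt$. Under the law $\mathbb P^u$, each agent receives the extra drift $u/\epsilon$. On a graph, its rates are instead multiplied by $1+u_t(x)\cdot(y-x)/(2D)$.

The limit system is
$$\epsilon_*\partial_t\rho=\mathcal L_K^*\rho-\operatorname{div}(\rho u),\qquad \dot K=\Pi_K\Sigma(\rho).\tag{A.1}$$
Its state space $\mathcal Z$ is compact and depends on the regime.

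- If $\epsilon_*>0$, the state is $z=(\rho,K)\in\mathcal P(\mathcal M)\times\mathcal K_a$, with the 1-Wasserstein metric on the first factor. For given paths $K$ and $K'$, duality with the backward equation gives $\operatorname{dist}(\rho_t,\rho'_t)\le C\operatorname{dist}(\rho_0,\rho'_0)+C\int_0^t|K-K'|$ on $[0,T]$.
- If $\epsilon_*=0$, the state is $z=K\in\mathcal K_a$. Then $\rho_t$ is the unique invariant law of the elliptic operator $\mathcal L_{K_t}+u_t\cdot\nabla$, and it depends smoothly on $K_t$.

In both cases, Picard iteration and Gronwall's inequality give a unique solution $\Psi^u_tz$, continuous in $(t,z)$. Write $\Psi=\Psi^0$. Let $z_t$ denote $(\mu_t,K_t)$ or $K_t$, according to the regime. We identify $P\in\mathcal C$ with the corresponding equilibrium, $(\pi_P,P)$ or $P$.

**Lemma 2 (Exponential Tracking)** *For each control $u$ on $[0,T]$ and each $r>0$, there is $c>0$ such that eventually, for all initial positions and all $K_0\in\mathcal K_a$,*
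$$\mathbb P^u\Big(\sup_{t\le T}\operatorname{dist}(z_t,\Psi^u_tz_0)>r\Big)\le e^{-c/\eta}.$$

**Proof:** *Step 1: The martingale equation.* For smooth $f$,
$$\epsilon\big(\mu_t(f)-\mu_0(f)\big)=\int_0^t\mu_s(\mathcal L_{K_s}f+u_s\cdot\nabla f)\,ds+M_t(f)+O(\kappa),\tag{A.2}$$
where $M(f)$ is a martingale whose jumps and predictable quadratic variation on $[0,T]$ are at most $C_f\eta$. For diffusions this is Itô's formula.

On a graph, extend $f$ to $\mathbb R^n$ and expand it to second order at $x$. The definition of $\kappa$ gives
$$\sum_yq(x,y)(f(y)-f(x))=D\Delta f(x)+O(\kappa),\qquad \sum_yq(x,y)(y-x)(y-x)^T=2D\,T_x+O(\kappa),$$
where $T_x$ is the projection onto the tangent space of $\mathcal M$. Apart from $1/\epsilon$ and a factor $1+O(h)$ independent of $y$, the controlled rate is
$$q(x,y)\Big[1+\Big(\frac{u}{2D}-\frac\beta2\nabla U_K\Big)\cdot(y-x)+O(h^2)\Big].$$
This yields the drift in (A.2). The jumps of $\epsilon\mu(f)$ have size $O(\eta h)$ and total rate $O(\eta^{-1}h^{-2})$, which yields the bounds on $M(f)$.

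By Bernstein's inequality for martingales, for each $\sigma>0$ there is $c_{f,\sigma}>0$ with
$$\mathbb P^u\big(\sup_{t\le T}|M_t(f)|>\sigma\big)\le2e^{-c_{f,\sigma}/\eta}.\tag{A.3}$$

*Step 2: Compactness.* Suppose the lemma fails. Then along a subsequence, for suitable initial states, the bad event has probability $e^{-o(1)/\eta}$. Let $(f_j)$ be smooth and dense in $C^2(\mathcal M)$. By (A.3) and a diagonal argument, we can choose one sample path in each bad event so that $\sup_t|M_t(f_j)|\to0$ for every $j$.

The paths $K$ are uniformly Lipschitz. Along a further subsequence they converge uniformly, $z_0$ converges to some $z$, and $\mu_t\,dt$ converges weakly to some $\rho_t\,dt$. If $\epsilon_*>0$, then (A.2) shows that each $\mu_t(f_j)$ is uniformly Lipschitz up to an error $o(1)$. In that case we may also assume that $\mu_t\to\rho_t$ uniformly in $t$.

Passing to the limit in (A.2) and in the equation for $K$ gives a weak solution of (A.1). By uniqueness, $z_t\to\Psi^u_tz$ uniformly. Since $\Psi^u$ is continuous, this contradicts the choice of the paths. ■

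**Lemma 3 (Price of a Control)** *Let $C_0=(d+2)/(2D)$. Eventually, every event $E$ determined by the path on $[0,T]$ satisfies $\mathbb P(E)\ge\mathbb P^u(E)^2e^{-C_0J(u)/\eta}$.*

**Proof:** By Girsanov's theorem, $(d\mathbb P^u/d\mathbb P)^2$ is a mean-one exponential martingale multiplied by $e^{Y}$. For diffusions, $Y\le J(u)/(2D\eta)$. For graphs, $Y$ is the time integral of the sum, over all possible jumps, of the rate times $(u\cdot(y-x)/2D)^2$. This is at most $C_0J(u)/\eta$. Now apply the Cauchy–Schwarz inequality. ■

### A.3 Free Energy and Stability

Let $H$ denote relative entropy, and put $I(\rho|\pi)=\rho(|\nabla\log(\rho/\pi)|^2)$. For $P\in\mathrm{Gr}$, set
$$\mathcal F(\rho,P)=F(P)-\ell H(\rho|\pi_P),$$
where $\ell=1/\alpha$ if $\alpha>0$, and $\ell$ is a large constant if $\alpha=0$. For $\alpha>0$,
$$\mathcal F(\rho,P)=\langle\Sigma(\rho),P\rangle-\alpha^{-1}H(\rho|\pi_0),\tag{A.4}$$
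which is affine in $P$ and concave in $\rho$. For every $\alpha\ge0$,
$$\mathcal F(\pi_P,P')=F(P)+\langle\Sigma_P,P'-P\rangle.\tag{A.5}$$

We claim that $\mathcal F$ increases strictly along uncontrolled orbits in $\{V=0\}$, except at the equilibria $\mathcal C$. If $\epsilon_*=0$, then $\rho=\pi_P$, so $\mathcal F=F$ and $\dot{\mathcal F}=|G|^2$. If $\epsilon_*>0$, then $\rho_t$ is a positive classical solution for $t>0$, and
$$\dot{\mathcal F}=|\Pi_P\Sigma(\rho)|^2+\frac{D}{\alpha\epsilon_*}I(\rho|\pi_P)\qquad(\alpha>0),$$
$$\dot{\mathcal F}\ge\tfrac12|G|^2-\tfrac12|\Sigma(\rho)-\Sigma_0|^2+\frac{\ell D}{\epsilon_*}I(\rho|\pi_0)\qquad(\alpha=0).$$
The Pinsker and logarithmic Sobolev inequalities give $|\Sigma(\rho)-\Sigma_0|^2\le CI(\rho|\pi_0)$. The claim follows for large $\ell$.

By parabolic regularity, the densities at time one are bounded in $C^1$. Hence $\mathcal F$ is continuous on the compact, forward invariant set $\Psi_1\{V=0\}$.

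**Lemma 4 (Limit Sets and a Trapping Region)** *(i) Every $\omega$-limit set of $\Psi$ meets $\mathcal C$. If the orbit starts in $\{V=0\}$, its $\omega$-limit set lies in $\mathcal C$.*

*(ii) For each $r>0$ there are $r_1\in(0,r)$, $r_2>0$ and $T_1\ge1$ such that every $z$ in*
$$O=\{z\in\mathcal Z:\operatorname{dist}(z,\mathcal S)<r_1,\ V<r_2\}$$
*satisfies $\operatorname{dist}(\Psi_tz,\mathcal S)<r/2$ for $t\le T_1$ and $\operatorname{dist}(\Psi_{T_1}z,\mathcal S)<r_1/2$.*

**Proof:** (i) For $t>0$, the density $\rho_t$ is positive, so $\Sigma(\rho_t)\succ0$. By Lemma 1, $V$ decreases strictly unless it is zero. LaSalle's principle gives $V=0$ on every $\omega$-limit set. Applied to $\mathcal F$, the same principle gives the second assertion. The first follows because $\omega$-limit sets are closed and invariant.

(ii) First work within $\{V=0\}$. Let $\mathcal S_0$ be a component of $\mathcal S$, on which $F=F_0$. Choose a compact neighborhood $\mathcal N$ of $\mathcal S_0$ in $\mathrm{Gr}$ with $\mathcal N\cap\mathcal C=\mathcal S_0$ and $F<F_0$ on $\mathcal N\setminus\mathcal S_0$. Put
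$$E_\sigma=\{z:P\in\mathcal N,\ \mathcal F\ge F_0-\sigma\}.$$
On this set, both $F_0-F(P)$ and $\ell H(\rho|\pi_P)$ are at most $\sigma$. By Pinsker's inequality, $E_\sigma$ shrinks uniformly to $\mathcal S_0$ as $\sigma\downarrow0$.

Take $\sigma$ so small that $F<F_0-\sigma$ on $\partial\mathcal N$. An orbit starting close enough to $\mathcal S_0$ stays close until time one and is then in $E_\sigma$. It remains in $E_\sigma$, because $F\ge\mathcal F$ keeps it away from $\partial\mathcal N$. This proves stability.

By (i), $\mathcal F(\Psi_tz)\uparrow F_0$ along these orbits. By Dini's theorem, the convergence is uniform on a compact neighborhood of $\mathcal S_0$, so that neighborhood is attracted uniformly. This provides $r_1$ and $T_1$ for which the two strict inequalities hold on the compact set $\{\operatorname{dist}(z,\mathcal S)\le r_1,\ V=0\}$. By continuity and compactness they persist for $V<r_2$ if $r_2$ is small. ■

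## B The Induced Gap and Escape from Saddles

For $P\in\mathcal C$, choose an orthonormal eigenbasis of $\Sigma_P$ with $e_1,\dots,e_m$ spanning $\operatorname{ran}P$. The eigenvalues $\lambda_1,\dots,\lambda_n$ are not assumed to be ordered, and we always take $i\le m<j$.

Let $P(Z)$ be the projection onto the column space of $\binom IZ$. By Lemma 1, while $\rho$ is held equal to $\pi_P$, the projection evolves by
$$Z_{ji}(t)=e^{(\lambda_j-\lambda_i)t}Z_{ji}(0).\tag{B.1}$$
With $\Lambda_1,\Lambda_2$ the two diagonal blocks of $\Sigma_P$,
$$\langle\Sigma_P,P(Z)\rangle=\operatorname{tr}\big[(I+Z^TZ)^{-1}(\Lambda_1+Z^T\Lambda_2Z)\big]=\operatorname{tr}\Lambda_1+\sum_{i,j}(\lambda_j-\lambda_i)Z_{ji}^2+O(|Z|^4).\tag{B.2}$$

### B.1 Proof of Theorem 1

Let $P^s$ be obtained from $P$ by rotating $e_i$ toward $e_j$ through the angle $s$. Then
$$f_s(x):=x^T(P^s-P)x=(x_j^2-x_i^2)\sin^2s+x_ix_j\sin2s,\qquad \pi_P(f_s)=(\lambda_j-\lambda_i)\sin^2s.$$
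The function $f_s$ vanishes identically on $\mathcal M$ for at most one $s\in(0,\pi/2)$. Otherwise $x_ix_j=0$ and $x_i^2=x_j^2$ on $\mathcal M$, so $x_i=0$ there, contrary to the spanning assumption. Also,
$$F(P^s)-F(P)=\alpha^{-1}\log\pi_P(e^{\alpha f_s})=s^2\big(\lambda_j-\lambda_i+2\alpha\,\pi_P(x_i^2x_j^2)\big)+O(s^3).$$
At a local maximizer, the expansion gives (2). If $\lambda_j\ge\lambda_i$, the strict form of Jensen's inequality gives $F(P^s)>F(P)$ for all small $s>0$. Hence $\lambda_i>\lambda_j$ for all $i\le m<j$. ■

### B.2 Small Perturbations Leave Every Algebraic Hypersurface

We first note that, for every subspace $E$ other than $\{0\}$ and $\mathbb R^n$,
$$\mathcal M\not\subset E\cup E^\perp.\tag{B.3}$$
Otherwise, since $\mathcal M$ spans $\mathbb R^n$, the two subspaces would split $\mathcal M\setminus\{0\}$ into two disjoint, nonempty, relatively closed sets. But a closed connected manifold of dimension at least one stays connected when a point is removed.

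**Lemma 5 (Algebraic Accessibility)** *Let $P\in\mathcal C$, and let $f$ be a nonzero polynomial in $Z$. There is a continuous, piecewise linear path $(\varrho_t)_{t\le T_0}$ of smooth probability densities, starting and ending at $\pi_P$, with the following property. Solve $\dot P_t=\Pi_{P_t}\Sigma(\rho_t)$ from $P$ with $\rho_t=\pi_P+s(\varrho_t-\pi_P)$, and write $P_{T_0}=P(Z(s))$. Then $Z(s)$ is analytic near $0$, $Z(0)=0$, and $f(Z(s))\not\equiv0$.*

**Proof:** *Step 1: The Lie algebra.* Let $\mathfrak g$ be the Lie algebra generated by the matrices $xx^T$, $x\in\mathcal M$. Let $E$ be a maximal subspace such that $yy'^T\in\mathfrak g$ for all $y,y'\in E$. It is nonzero. Suppose $E\ne\mathbb R^n$. By (B.3), some $x\in\mathcal M$ equals $y+w$ with $0\ne y\in E$ and $0\ne w\in E^\perp$.

The projection $P_E$ belongs to $\mathfrak g$. The components of $xx^T$ in the eigenspaces of $[P_E,\cdot\,]$ are $yw^T$, $wy^T$ and $yy^T+ww^T$, so these belong to $\mathfrak g$. Hence $ww^T\in\mathfrak g$. For $y'\in E$,
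$$[y'y^T,yw^T]=|y|^2y'w^T,\qquad [wy^T,yy'^T]=|y|^2wy'^T.$$
Thus $E\oplus\mathbb Rw$ has the same property as $E$, a contradiction. So $\mathfrak g=\mathfrak{gl}_n$. By the Chow–Rashevskii theorem [15], the products
$$e^{t_kx_kx_k^T}\cdots e^{t_1x_1x_1^T},\qquad k\ge1,\quad x_l\in\mathcal M,\quad t_l\in\mathbb R,$$
fill the identity component of $GL_n$.

*Step 2: Analytic continuation.* In block notation,
$$\tilde f(\Gamma)=(\det\Gamma_{11})^{\deg f}f(\Gamma_{21}\Gamma_{11}^{-1})$$
is a nonzero polynomial. It is therefore nonzero at one of these products. By analyticity in $(t_l)$, we may take every $t_l>0$.

Let $\varrho_t$ stay at a smooth approximation of $\delta_{x_l}$ for time $t_l$, with short linear transitions. Let $\Gamma(s)$ solve $\dot\Gamma=\Sigma(\rho_t)\Gamma$ from $I$ up to time $T_0$. It is an entire function of $s$. If the approximations are fine enough, then $\tilde f(\Gamma(1))\ne0$. Hence $\tilde f(\Gamma(s))$ does not vanish identically near $0$. Since $\Gamma(0)$ is diagonal and invertible, and $Z=\Gamma_{21}\Gamma_{11}^{-1}$ by Lemma 1, the claim follows. ■

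### B.3 Reaching the Stable Set at Arbitrarily Small Cost

A *steering* from $P\in\mathcal C$ is a continuous, piecewise linear path of smooth probability densities $\rho_t\ge\pi_P/2$ with $\rho_0=\pi_P$, together with the solution of $\dot P_t=\Pi_{P_t}\Sigma(\rho_t)$ from $P$. Every steering solves (A.1) with the control
$$u=\nabla\chi/\rho,\qquad \Delta\chi=\mathcal L_{P_t}^*(\rho_t-\pi_{P_t})-\epsilon_*\partial_t\rho_t.$$
The right side has integral zero, and $\|\nabla\chi\|_\infty\le C\|\Delta\chi\|_\infty$. Therefore
$$J(u)\le C\int_0^T\big(\|\rho_t-\pi_{P_t}\|_{C^2}^2+\|\partial_t\rho_t\|_\infty^2\big)\,dt.\tag{B.4}$$

**Lemma 6 (Cheap Ascent)** *If $P\in\mathcal C$ is not a local maximizer, there are steerings from $P$ of arbitrarily small cost with $\mathcal F(\rho_T,P_T)>F(P)$.*

**Proof:** Let $s>0$ be small. The path in Lemma 5 costs $O(s^2)$ and ends with $|Z(s)|=O(s)$. We use repeatedly that a nonzero analytic function of $s$ has modulus at least $cs^k$ for some integer $k$.

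*Case 1: $\lambda_j>\lambda_i$ for some pair.* Apply Lemma 5 with $f=Z_{ji}$, so that $|Z_{ji}(s)|\ge cs^k$. Then hold $\rho=\pi_P$. By (B.1), the expanding entries of $Z$ reach total norm $\sqrt s$ within time $O(\log(1/s))$, while the others remain $O(s)$. Stop at that time. By (A.5) and (B.2), $\mathcal F-F(P)\ge cs-Cs^2>0$. The cost is $O(s\log(1/s))$.

*Case 2: $\lambda_j\le\lambda_i$ for all pairs, with at least one equality.* The standing assumption forces $\alpha>0$. Let $Z^0$ be the matrix obtained from $Z$ by keeping only the entries with $\lambda_j=\lambda_i$. Then $\Lambda_2Z^0=Z^0\Lambda_1$. So $P(Z^0)$ commutes with $\Sigma_P$, and (B.2) gives $\langle\Sigma_P,P(Z^0)-P\rangle=0$.

By Appendix B.1, there is $x\in\mathcal M$ for which the rational function $Z\mapsto x^T(P(Z^0)-P)x$ is nonzero. Apply Lemma 5 to its numerator, and put $P^s=P(Z^0(s))$. The function $y\mapsto y^T(P^s-P)y$ has mean zero under $\pi_P$ and is not identically zero on $\mathcal M$. Jensen's inequality gives $F(P^s)>F(P)$, and analyticity gives
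$$F(P^s)-F(P)\ge cs^k.$$

Put $\tau=s^{k+1}$. Hold $\rho=\pi_P$ until $|P_t-P^s|\le\tau^2$. By (B.1), this takes time $O(\log(1/s))$. Then move $\rho$ linearly, in time $\tau$, to $\rho_T=(1-\tau)\pi_P+\tau\pi_{P^s}$. Since $\Pi_{P^s}\Sigma_P=0$, during this last stage $|\dot P_t|\le C(\tau+|P_t-P^s|)$. Hence $|P_T-P^s|\le C\tau^2$. By (A.4) and (A.5),
$$\mathcal F(\rho_T,P_T)\ge(1-\tau)F(P)+\tau F(P^s)-C\tau^2\ge F(P)+\tau(cs^k-C\tau)>F(P).$$
The cost is $O(s^2\log(1/s))$.

*Case 3: $\lambda_j<\lambda_i$ for all pairs.* Again $\alpha>0$, since otherwise $P$ would maximize $F$. The point $P$ lies in the closure of the semianalytic set $\{F>F(P)\}$. The curve selection lemma [3] gives an analytic curve $P^s$ with $P^0=P$ that lies in this set for $s>0$. Thus $F(P^s)-F(P)\ge cs^k$.

We imitate one EM step [8]. Move $\rho$ linearly to $\pi_{P^s}$ in unit time, and hold it there. For small $s$, the matrix $\Sigma_{P^s}$ has a gap bounded below, and its principal projection $\hat P$ is within $O(s)$ of $P$. By the analogue of (B.1) in the chart at $\hat P$, the path $P_t$ stays within $O(s)$ of $P$ and tends to $\hat P$ at a uniform exponential rate. By (A.5), $\mathcal F(\pi_{P^s},\hat P)\ge F(P^s)$. So $\mathcal F$ exceeds $F(P)$ after time $O(\log(1/s))$, at cost $O(s^2\log(1/s))$. ■

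Let $\mathcal J(z,z')$ be the supremum, over neighborhoods of $z'$, of the infimal cost of a control that carries $z$ into that neighborhood. It is lower semicontinuous in $z'$. It satisfies the triangle inequality because each $\Psi^u_T$ is continuous.

**Lemma 7 (Access to the Stable Set)** *For every $z\in\mathcal Z$, $\inf_{P\in\mathcal S}\mathcal J(z,P)=0$.*

**Proof:** By Lemma 4(i), we may assume that $z=P\in\mathcal C$. There are finitely many critical values. It therefore suffices to show that every $P\in\mathcal C\setminus\mathcal S$ reaches a higher critical value at arbitrarily small cost.

If $P$ is not a local maximizer, apply Lemma 6 and then switch the control off. Along the free orbit, $\mathcal F$ stays at least $\mathcal F(\rho_T,P_T)>F(P)$. (When $\epsilon_*=0$, use $F(P_T)\ge\mathcal F(\rho_T,P_T)$.) By Lemma 4(i), the orbit accumulates at a higher critical point.

If $P$ is a local maximizer, its component contains a point that is not one. Join the two by a Lipschitz arc in $\mathcal C$. Local maximizers form a relatively open subset of $\mathcal C$, because $F$ is locally constant on $\mathcal C$. So the arc has a first point $P'$ that is not a local maximizer.

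Consider a compact initial part of the arc that ends before $P'$. By Theorem 1, its points are self-consistent with a uniform gap. For two nearby points $P^1,P^2$ on it, move $\rho$ from $\pi_{P^1}$ to $\pi_{P^2}$ in unit time and hold it there. By (B.1), $|P_t-P^2|\le Ce^{-ct}|P^1-P^2|$. Then (B.4) gives
$$\mathcal J(P^1,P^2)\le C|P^1-P^2|^2.$$
Subdividing the arc ever more finely shows that this part is traversed at zero cost. Lower semicontinuity gives $\mathcal J(P,P')=0$, and the first case applies at $P'$. ■

### B.4 Proofs of Theorem 2 and Corollary 4

*Step 1: Staying.* Take $O$ and $T_1$ from Lemma 4(ii), and apply Lemma 2 with $u=0$ and accuracy $r_1/4$. Recall that $V$ never increases. There is then $c_1>0$ such that, from any state in $O$, the process stays within $r$ of $\mathcal S$ up to time $T_1$ and is in $O$ at time $T_1$, except with probability $e^{-c_1/\eta}$.

Put $c=\min(\delta,c_1/3)$ and $L=e^{c/\eta}$. Starting in $O$, the probability of moving farther than $r$ from $\mathcal S$ within time $2L$ is at most $3Le^{-c_1/\eta}\le3e^{-2c/\eta}$.

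*Step 2: Entering.* By Lemma 7, each $z\in\mathcal Z$ has a compact neighborhood that is carried into $O$ by a control with $C_0J(u)<c/2$. Finitely many of these neighborhoods cover $\mathcal Z$. Let $T_2$ be the longest duration among their controls.

By Lemmas 2 and 3, from any state the uncontrolled process is in $O$ at the end of the corresponding duration with probability at least $\frac14e^{-c/(2\eta)}$. By the strong Markov property, the probability that successive attempts all fail during a time $L$ is at most
$$\exp\big(-\tfrac14\lfloor L/T_2\rfloor e^{-c/(2\eta)}\big),$$
which is eventually smaller than $e^{-2c/\eta}$.

*Step 3: Conclusion.* Given $t\ge e^{\delta/\eta}$, apply Step 2 from time $t-L$ and then Step 1. Eventually, uniformly in $t$ and in the initial state,
$$\mathbb P\Big(\sup_{t\le s\le t+L}\operatorname{dist}(z_s,\mathcal S)>r\Big)\le e^{-c/\eta}.\tag{B.5}$$
If Theorem 2 were false, it would have a counterexample with $c=\eta_0=1/k$ for every $k$. A subsequence along which $\epsilon$ converges would contradict (B.5). ■

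For Corollary 4, only sequences with $\epsilon_*=0$ arise. The limit orbit from $K_0$ converges to $P_*$ by [1, Theorem 3], so it lies in $O$ at some time $t_0$ that does not depend on the sequence. By Lemma 2, so does the process, except with exponentially small probability. Take $\delta=c_1/3$. Step 1 covers $t_0\le t\le L$, and (B.5) covers $t\ge L$. Conclude as in Step 3. ■

## C Sharp Stationary Error

### C.1 Reduction to Invariant Measures

The pair $(X,K)$ is a Feller process on the compact space $\mathcal M^N\times\mathcal K_a$. Hence, almost surely, every weak limit point of its occupation measures is invariant [16].

Every invariant law is supported on $\{V=0\}$. Indeed, in stationarity the monotone quantity $V(K_t)$ is constant. Lemma 1 then gives $A_tW_tX^i_t=0$ for all $t$ and $i$. It follows that $\dot A=0$ and $A\dot W=0$, so $X^1_1\in\ker(A_0W_0)$. Given the initial state, $X^1_1$ has full support in $\mathcal M$, by Girsanov's theorem. Since $\mathcal M$ spans $\mathbb R^n$ and $W_0$ has rank $m$, we get $A_0=0$.

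Consequently, from any start, the time averages of $V$ tend to zero. As $V$ is monotone, $W_tW_t^T\to I$ almost surely.

Next we compare $\operatorname{err}$ with $G$. For $\hat P\in\mathrm{Top}(\Sigma_K)$ we have $\Pi_{\hat P}\Sigma_K=0$. Thus
$$|\Pi_K\Sigma_K|\le C\operatorname{err}(K)\qquad(K\in\mathcal K_2).\tag{C.1}$$
Conversely, $S=\Sigma_P-G(P)$ commutes with $P$. The set $\mathcal S$ is compact and its points are self-consistent. So for $P$ near $\mathcal S$, the eigenvalues of $S$ on $\operatorname{ran}P$ exceed those on $\ker P$ by some fixed $\gamma>0$. For $\hat P\in\mathrm{Top}(\Sigma_P)$, the usual Davis–Kahan argument gives
$$\tfrac\gamma2|P-\hat P|^2\le\langle S,P-\hat P\rangle\le|G(P)|\,|P-\hat P|.$$
Hence $\operatorname{err}(P)\le2|G(P)|/\gamma$ near $\mathcal S$.

From now on, $\mathbb P$ and $\mathbb E$ refer to an arbitrary invariant law for each system in our sequence, and we write $P$ for $K$. By (B.5), for every $r>0$ there is $c>0$ such that eventually
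$$\mathbb P(\operatorname{dist}(z,\mathcal S)>r)\le e^{-c/\eta}.\tag{C.2}$$
The function $\operatorname{err}$ is bounded and upper semicontinuous, and the left side of (C.1) is continuous. The upper bound in Theorem 3 is trivial when $\eta$ is bounded below. It therefore suffices to prove, along every sequence, that $\mathbb E|G|^2\le C\eta$, and that $\mathbb E|G|^2\ge c\eta$ under the Hessian condition.

### C.2 The Upper Bound

Put
$$\xi=\mu-\pi_P,\qquad b_P(x)=\Pi_P(xx^T)-G(P),\qquad v=\dot P=G+\xi(b_P).$$
The generator is $\mathcal A=\epsilon^{-1}\sum_i\mathcal L_P^{(i)}+\partial_v$, where $\partial_v$ differentiates in $P$ along $v$. Stationarity says that $\mathbb E\mathcal A\Phi=0$ for test functions $\Phi$. Note that $\partial_v\pi_P=\alpha\langle b_P,v\rangle\pi_P$.

*Step 1: A norm for the fluctuations.* Fix an integer $p>d/4+1$ and a number $s\in(0,1]$. Let $\mathsf T=1-s\mathcal L_P$. By elliptic regularity, $(\mathsf T^*)^{-p}$ is an isomorphism from the Sobolev space $H^{-2p}$ onto $L^2$, and it depends smoothly on $P$. Define
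$$Q=\int\frac{\big((\mathsf T^*)^{-p}\xi\big)^2}{\pi_P}\,d\mathrm{vol}.$$
The map $x\mapsto\delta_x$ is $C^2$ into $H^{-2p}$, so $Q$ is a bounded test function. For smooth $f$,
$$|\xi(f)|\le Q^{1/2}\|\mathsf T^pf\|_{L^2(\pi_P)}.\tag{C.3}$$

Let $\lambda>0$ be a lower bound for the spectral gaps of $-\mathcal L_P$, $P\in\mathrm{Gr}$. There are four contributions to $\mathcal AQ$.

1. The drift of $\mu$ contributes $2\epsilon^{-1}\pi_P(w\mathcal L_Pw)$, where $w=(\mathsf T^*)^{-p}\xi/\pi_P$ has mean zero. This is at most $-2\lambda Q/\epsilon$.
2. The Itô correction is at most $C/(\epsilon N)$.
3. The motion of $\pi_P$ inside $\xi$ contributes $-2\alpha\langle\xi(\mathsf T^{-2p}b_P),v\rangle$, by reversibility.
4. The dependence of the quadratic form on $P$ contributes at most $C|v|Q$.

Therefore
$$\frac{2\lambda}\epsilon\mathbb EQ+2\alpha\,\mathbb E\langle\xi(\mathsf T^{-2p}b_P),v\rangle\le\frac C{\epsilon N}+C\,\mathbb E|v|Q.\tag{C.4}$$
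Here $C$ may depend on $s$, but $\lambda$ does not.

*Step 2: The case $\epsilon_*=0$.* Take $s=1$. Since $|v|\le C$ and $|v|\le|G|+CQ^{1/2}$, (C.4) eventually gives
$$\mathbb EQ\le C/N+C\epsilon\,\mathbb E|G|^2.$$
Let $\phi_P$ be the mean-zero solution of $\mathcal L_P\phi_P=-b_P$. It is smooth in $(P,x)$, and
$$\mathcal A\big(F+\epsilon\langle G,\mu(\phi_P)\rangle\big)=|G|^2+\epsilon\langle\partial_vG,\xi(\phi_P)\rangle+\epsilon\langle G,\mu(\partial_v\phi_P)\rangle.$$
Taking expectations gives $\mathbb E|G|^2\le C\epsilon\,\mathbb E(Q+|G|^2)$. Together, the two inequalities yield
$$\mathbb EQ\le C/N,\qquad \mathbb E|G|^2\le C\eta.\tag{C.5}$$

*Step 3: The case $\epsilon_*>0$.* Since $\mathcal AF=\langle G,v\rangle=|v|^2-\langle\xi(b_P),v\rangle$,
$$\mathbb E\langle\xi(b_P),v\rangle=\mathbb E|v|^2.\tag{C.6}$$
The operator $\mathsf T^{-1}$ is a contraction on $L^2(\pi_P)$. So (C.3) gives
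$$|\xi(\mathsf T^{-2p}b_P-b_P)|\le Q^{1/2}\|(1-\mathsf T^{2p})b_P\|_{L^2(\pi_P)}\le C_1sQ^{1/2},$$
with $C_1$ independent of $s$. The feedback term in (C.4) is therefore at least
$$2\alpha\,\mathbb E\big(|v|^2-C_1s|v|Q^{1/2}\big)\ge-\tfrac12\alpha C_1^2s^2\,\mathbb EQ.$$

Fix $s$ with $\alpha C_1^2s^2/2\le\lambda/\bar\epsilon$. The velocity $v$ is a continuous function of $z$ that vanishes on $\mathcal S$. By (C.2), for each $\sigma>0$ there is $c>0$ with $\mathbb E|v|Q\le\sigma\mathbb EQ+Ce^{-c/\eta}$. Taking $\sigma$ small in (C.4) gives $\mathbb EQ\le C/N$.

By (C.6) and Cauchy–Schwarz, $\mathbb E|v|^2\le C\,\mathbb EQ$, and hence $\mathbb E|G|^2\le C/N$. Since $\epsilon_*>0$, this proves (C.5) in this case too. ■

### C.3 The Lower Bound

Let $g_P(x)$ be the derivative of $G$ at $P$ in the direction $\Pi_P(xx^T)$. Then $\mathcal AG=\mu(g_P)$ and $|\pi_P(g_P)|\le C|G|$.

For $P\in\mathcal S$, we have $g_P=\operatorname{Hess}F(P)\,b_P$. The function $b_P$ has mean zero, and it is not identically zero by (B.3). Under the Hessian condition, $g_P$ is therefore nonconstant for every $P\in\mathcal S$.

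*The case $\epsilon_*=0$.* Let $\psi_P$ be the mean-zero solution of $\mathcal L_P\psi_P=\pi_P(g_P)-g_P$, and put $Y=G+\epsilon\mu(\psi_P)$. Then $\mathcal AY=\pi_P(g_P)+\epsilon\mu(\partial_v\psi_P)$, so
$$|Y|+|\mathcal AY|\le C(|G|+\epsilon Q^{1/2}).$$
The identity $\mathbb E\mathcal A|Y|^2=0$ and (C.5) give
$$D\eta\,\mathbb E\mu(|\nabla\psi_P|^2)=-\mathbb E\langle Y,\mathcal AY\rangle\le C\,\mathbb E|G|^2+C\epsilon\eta.$$

For any smooth family $f_P$, we have $\mathbb E\xi(f_P)=O(\epsilon)$. To see this, apply stationarity to $\mu(\chi_P)$, where $\mathcal L_P\chi_P=\pi_P(f_P)-f_P$. Take $f_P=|\nabla\psi_P|^2$. The continuous function $\pi_P(f_P)$ is positive on $\mathcal S$, so (C.2) shows that $\mathbb E\mu(f_P)$ is eventually bounded below by a positive constant. Since $\epsilon\to0$, we obtain $\mathbb E|G|^2\ge c\eta$.

*The case $\epsilon_*>0$.* Put $Y=\mathcal AG=\mu(g_P)$. Then $\mathcal AY=\epsilon^{-1}\xi(\mathcal L_Pg_P)+\mu(\partial_vg_P)$, so (C.5) gives $\mathbb E|\mathcal AY|^2\le C/N$. Stationarity of $|Y|^2$ and $\langle G,Y\rangle$, together with (C.2), gives
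$$-\mathbb E\langle Y,\mathcal AY\rangle=\frac D{\epsilon N}\mathbb E\mu(|\nabla g_P|^2)\ge\frac cN,\qquad \mathbb E|Y|^2=-\mathbb E\langle G,\mathcal AY\rangle.$$
By Cauchy–Schwarz, the first relation gives $\mathbb E|Y|^2\ge c/N$. The second then gives $\mathbb E|G|^2\ge c/N\ge c\eta/\bar\epsilon$. ■

### C.4 Genericity of the Hessian Condition

By (B.2), the Hessian at a critical point is $\alpha\mathsf C-\mathsf D$. Here $\mathsf Cw=\pi_P(\langle b_P,w\rangle b_P)$, and $\mathsf D$ has eigenvalues $\lambda_i-\lambda_j$ for $i\le m<j$. At a self-consistent point, $\mathsf D$ is invertible. This settles the case $\theta=0$.

For $\theta>0$, replace $U$ by $U+x^TSx$ and regard $G$ as a function of $(S,P)$. Consider the open set on which every eigenvalue of the compression of $\Sigma_P$ to $\operatorname{ran}P$ exceeds every eigenvalue of its compression to $\ker P$. At a zero of $G$ in this set, varying $S$ in a tangent direction $w$ changes $G$ by $-\beta\mathsf Cw$, and varying $P$ changes it by $(\alpha\mathsf C-\mathsf D)w$. These two ranges together contain the range of $\mathsf D$, which is the whole tangent space.

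By the parametric transversality theorem, for almost every $S$ all zeros of $G(S,\cdot)$ in this open set are nondegenerate. By Theorem 1, they include all of $\mathcal S$. This completes the proof of Theorem 3. ■
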